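# Discrimination in Online Markets: The Smallest Gap That Matching Can Achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

An online platform can shield minority workers from biased employers, but it can identify those employers only by letting them meet minority workers. We determine the cost of this conflict in the model of Monachou and Ashlagi, where agents stay for $K$ periods and bias fades as a worker collects reviews. Their main policy theorem states that directed matching lowers the discrimination gap. It gives no size for the reduction, and they leave optimality open. We show that, under their assumptions, a policy can reduce the gap to $O(\log K/K)$. In smooth markets where being hired always benefits a worker, the smallest gap over all matching policies is
$$\exp\big(-(c^*+o(1))K^{1/3}\big).$$
The constant $c^*$ is the value of a deterministic scheduling problem, which we solve in closed form when the two skill levels are comparably informative. The optimal rate is attained by moving employers from experienced workers to ever newer ones as evidence in their favor accumulates. The same policy leaves majority workers unaffected and raises the discounted welfare of both groups of employers.

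## 1 Introduction

Discrimination on online platforms falls most heavily on newcomers. Cui et al. [5] find that a positive review greatly reduces racial disparities in acceptance on Airbnb. Lambin and Palikot [9] find that new minority drivers on a ridesharing platform earn 11.6% less than comparable drivers, and that the difference nearly disappears as reviews accumulate. Both findings point to mistaken prior beliefs that are gradually displaced by individual evidence.

Monachou and Ashlagi [11] model this mechanism in a large two-sided market. Their directed matching (DM) policy infers which employers discriminate and steers them away from minority workers. Their Theorem 3 states that DM has a steady state with a strictly smaller discrimination gap than uniform matching (UM), at no cost to majority workers. They ask whether DM is optimal, whether non-discriminating employers can also be left unharmed, and whether any policy eliminates discrimination.

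We replace that strict inequality with the optimal rate. A *ladder matching* (LM) policy achieves a gap of $\exp(-(c^*-o(1))K^{1/3})$, and no matching policy has a better exponent (Theorem 1). The upper bound uses a smoothness condition. The lower bound on the gap also needs a hire to benefit the worker once the resulting review is counted. Without either condition the gap can still be made $O(\log K/K)$, and in some markets only polynomial decay is possible (Theorem 2). Whenever UM leaves a non-vanishing gap against minority workers, our policies improve on it for workers and employers alike (Theorem 3). We also show by example that the gap under UM can be negative, so Theorem 1 of [11] needs an extra hypothesis.

Other work studies related mechanisms. Che et al. [4] obtain discrimination from unequal sampling of ratings. Smit and Santos [12] study recommendation under biased ratings numerically, and note that the fairness result of [11] covers only workers. We know of no earlier rate or lower bound for the gap in the model of [11].

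Several of our tools are borrowed. The continuum model of matching while learning is due to Johari et al. [6], and testing employers by a likelihood ratio is the idea behind DM. Massoulié and Xu [10] treat evidence as work supplied by capacity-limited testers, and precede accurate testing with a coarse stage. Our lower bound uses a change of measure in the tradition of Wald [13] and Lai and Robbins [8]. In [6] there is a fixed finite set of tests, and the optimal regret in hard instances has order $\log K/K$. Here a test on a worker of age $j$ risks a loss of at most order $\delta^j$ and yields information of order $j^{-2}$. Such tests are in limited supply, and this tradeoff produces the exponent $1/3$.

## 2 Model

We use the model of [11], with centered notation for the taste shocks.

**Agents.** In each period, masses $\lambda_A,\lambda_B>0$ of majority and minority workers arrive, along with masses $\lambda_N,\lambda_D>0$ of non-discriminating and discriminating employers. Everyone stays for $K$ periods, at ages $1,\dots,K$. In both social groups, skill $Q\in\{H,L\}$ has probabilities $p_H=q_0$ and $p_L=1-q_0$. Social groups are public. Skills and employer groups are hidden.

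**Beliefs.** A worker's *state* is $s=(G,n)$ if $G$ of his $n$ reviews are good. Write $q_0=G_0/N_0\in(0,1)$, fix $\beta\in(0,1)$, and set
$$q^N(s)=\frac{G+G_0}{n+N_0},\qquad q^D(s)=\frac{G+\beta G_0}{n+N_0}.$$
A $D$ employer has belief $q^D(s)$ about a minority worker. In every other meeting the belief is $q^N(s)$.

**Hiring and reviews.** Each meeting draws fresh independent shocks $X$ and $Y$. Both have continuous distribution functions and bounded interval supports, and $\mathbb EY=0$. (In [11], $X=-A-\mu_P$ and $Y=P-\mu_P$.) An employer with belief $q$ hires if $X\le q$, which has probability
$$h(q)=\mathbb P(X\le q).$$
A hire gives her utility $U=\mathbf 1_{\{Q=H\}}-X+Y$. With probability $\eta>0$ she then leaves a review, which is good exactly when $U\ge0$.

**Policies.** A worker's *record* lists his group, hiring outcomes and reviews. An employer's record lists the records of the workers she has met and her hiring decisions. It may also contain a random label drawn on arrival. A policy matches all agents in each period on the basis of their records and the population profile. Appendix A gives the details.

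**Welfare.** Let $\delta=e^{-\alpha}\in(0,1)$, and let $m_j$ indicate a hire at age $j$. The steady-state welfare of a worker is $\mathbb E\sum_{j\le K}\delta^jm_j$, denoted $W_Q^A$ or $W_Q^B$ according to his skill and group. The discrimination gap and its optimal value are
$$d(Q,K)=W_Q^A-W_Q^B,\qquad d^*(K)=\inf\max_Q|d(Q,K)|,$$
where the infimum is over all policies and their steady states. Employer welfare is not defined in [11]. We use the analogous quantity $\mathbb E\sum_{k\le K}\delta^km_kU_k$.

**Assumptions.** The first two assumptions are those of [11], and they hold throughout.

**Assumption 1 (Richness).** *We have $h(0)>0$, and the endpoints of the supports satisfy $X_{\max}\ge q_0$, $Y_{\max}>X_{\max}$ and $Y_{\min}+1<X_{\min}$.*

**Assumption 2 (Balanced market).** *$\lambda_A+\lambda_B=\lambda_N+\lambda_D=:\lambda$.*

The next two are used only where stated.

**Assumption 3 (Smoothness).** *On $[0,1]$, the function $h$ is continuously differentiable with $h'>0$, and $h(1)<1$.*

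Let $V_j(s)=\mathbb E\sum_{k=j}^K\delta^{k-j}m_k$ for a majority worker of skill $Q$ who is in state $s$ at age $j$. Set $V_{K+1}=0$. These values do not depend on the policy.

**Assumption 4 (Hires are beneficial).** *There is $\kappa\in(0,1]$ such that $\eta\delta\,(V_j(s)-V_j(s'))\le1-\kappa$ for all $K,Q,j,s$, whenever $s'$ adds one review to $s$.*

Hiring probabilities lie in $[h(0),h(1)]$. Hence Assumption 4 holds if $\eta\delta(h(1)-h(0))<1-\delta$. This covers all $\delta\le1/2$, and it covers any $\delta$ when reviews are sufficiently rare or tastes sufficiently dispersed.

All asymptotics are for $K\to\infty$ with the other parameters fixed.

## 3 Effects of Belief-Based Social Bias

This section gives two facts that hold under every policy. Proofs are in Appendix B.

**Learning from reviews.** Define
$$\psi_Q(q)=\mathbb P(X\le Y+\mathbf 1_{\{Q=H\}}\mid X\le q).$$
This function is continuous and nonincreasing on $[0,1]$, and Assumption 1 gives $0<\psi_L<\psi_H<1$. So $\psi_Q$ has a unique fixed point $q_Q$, and $0<q_L<q_H<1$. These are the limiting beliefs in Theorem 2 of [11]. We need a quantitative form of that convergence.

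Call a state $s=(G,n)$ *$(Q,\zeta)$-typical at age $j$* if
$$|q^N(s)-q_Q|\le\zeta,\qquad |q^D(s)-q_Q|\le\zeta,\qquad |n/j-\eta h(q_Q)|\le\zeta.$$

**Lemma 1.** *For each $\zeta>0$ there is $a>0$, independent of $K$ and of the policy, such that a worker of skill $Q$ from either group is $(Q,\zeta)$-typical at age $j$ with probability at least $1-a^{-1}e^{-aj}$.*

**Discrimination and worker inequality.** A *biased rejection* occurs when a minority worker in state $s$ meets a $D$ employer and $q^D(s)<X\le q^N(s)$. Let $r_j(Q)$ be its probability at age $j$ given skill $Q$, and put
$$r_j=\sum_Qp_Qr_j(Q),\qquad R(Q)=\sum_{j\le K}\delta^jr_j(Q),\qquad R=\sum_{j\le K}\delta^jr_j.$$

**Lemma 2.** *In every steady state, $|d(Q,K)|\le R(Q)/(1-\delta)$. Under Assumption 4, also $d(Q,K)\ge\kappa R(Q)$.*

Assumption 1 gives $\Delta_0:=h(q_0)-h(\beta q_0)>0$. Under Assumption 4, therefore,
$$d_{\rm UM}(Q,K)\ge\kappa\delta\Delta_0\lambda_D/\lambda\quad\text{for every }K.\tag{1}$$
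Theorem 1 of [11] asserts that the gap under UM is positive without such an assumption. Some further hypothesis is needed.

**Lemma 3.** *There is a market satisfying Assumptions 1–3 in which $d_{\rm UM}(L,K)<-0.03$ for all $K\ge3$.*

The cause is the selection effect in reviews [1, 2]. A biased employer turns down the matches most likely to end in a bad review, and this can protect a worker's reputation. Bohren et al. [3] obtain a reversal of discrimination through a different, Bayesian mechanism.

## 4 Policy Design

By Lemma 2, it suffices to keep $D$ employers away from young minority workers. We first measure how quickly older workers reveal an employer's group. Proofs for this section are in Appendix C.

### 4.1 Learning employer types

**Preliminaries.** Let $\mathbb P_N$ and $\mathbb P_D$ be the steady-state laws of an employer's experience given her group. A decision $m$ about a minority worker in state $s$ contributes
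$$\xi=\log\frac{\mathbb P_N(m\mid s)}{\mathbb P_D(m\mid s)}$$
to her *score*. Decisions about majority workers contribute zero. We write $\ell_k$ for the score after $k$ meetings. Under Assumption 3, define
$$I_Q=\frac{(1-\beta)^2G_0^2\,h'(q_Q)^2}{2\eta^2h(q_Q)^3(1-h(q_Q))}.$$

**Lemma 4.** *Suppose Assumption 3 holds, and let $\varepsilon\in(0,1)$. There are $\zeta\in(0,(q_H-q_L)/2)$, $j_0$ and $C$ such that a meeting with a $(Q,\zeta)$-typical minority worker of age $j\ge j_0$ satisfies*
$$|\xi|\le\frac Cj,\qquad \mathbb E_N\xi\ge(1-\varepsilon)\frac{I_Q}{j^2},\qquad \log\mathbb E_Ne^{\varepsilon\xi}\le\varepsilon(1+\varepsilon)^2\frac{I_Q}{j^2}.$$

**A scheduling problem.** Put $M=K^{1/3}$. An $N$ employer who spends $tK$ periods with workers of skill $Q$ and age $xM$ gains a score of about $MtI_Q/x^2$. Keeping the gap below $e^{-cM}$ calls for a score of about $(c-\alpha x)M$ before she meets age $xM$. This motivates the following deterministic problem.

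Take a grid $0=x_0<x_1<\dots<x_b$, and call $(x_{i-1},x_i]$ *band $i$*. A *route* is a nonnegative vector $t=(t_{iQ})$ with $\sum_{i,Q}t_{iQ}\le1$. It *uses* band $i$ if $t_{iH}+t_{iL}>0$. Its evidence from older bands is
$$J_i(t)=\sum_{k>i}\sum_Q\frac{t_{kQ}I_Q}{x_k^2}.$$
The route is *$c$-safe* if
$$\alpha x_{i-1}+J_i(t)\ge c\quad\text{for every band $i$ that it uses.}\tag{2}$$
Band $i$ is *protected* if $\alpha x_{i-1}<c$. A *plan of level $c>0$* consists of a grid with $\alpha x_b\ge c$ and finitely many $c$-safe routes with rates $\phi(t)>0$, such that for all $i$ and $Q$,
$$\sum_t\phi(t)\,t_{iQ}\le p_Q(x_i-x_{i-1}),\quad\text{with equality if band $i$ is protected.}\tag{3}$$
Let $c^*$ be the supremum of the levels of all plans.

**Proposition 1.** *Let $\bar I=\sum_Qp_QI_Q$ and $S=\sum_Qp_Q\sqrt{I_Q}$. Then*
$$\frac{27}{16}\alpha^2\bar I\ \le\ (c^*)^3\ \le\ \frac{27}{16}\alpha^2\bar I\cdot\min\Big\{\frac{\bar I}{S^2},\,4\Big\}.$$
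*If $4S\min_Q\sqrt{I_Q}\ge3\bar I$, and in particular if $9/16\le I_H/I_L\le16/9$, then*
$$c^*=\Big(\frac{27\,\alpha^2\bar I^{\,2}}{16\,S^2}\Big)^{1/3}.$$

### 4.2 Ladder Matching (LM) policy

Fix a plan of level $c$ and $\varepsilon\in(0,1)$, and take $\zeta$ from Lemma 4. Set
$$\varepsilon'=\frac{\varepsilon x_1}{4x_b},\qquad \phi'(t)=\frac{1-\varepsilon'}{1-\varepsilon}\,\phi(t),\qquad x_{b+1}=x_b+\frac{\lambda}{\lambda_N}\sum_t\phi'(t).$$
A minority worker of age $j$ belongs to band $i\le b+1$ if $j/M\in(x_{i-1},x_i]$. *Cell $(i,Q)$* consists of the $(Q,\zeta)$-typical workers in band $i$. The platform can observe membership in a cell.

An arriving employer is labeled a *recruit on route $t$* with probability $\lambda_B\phi'(t)M/(\lambda_NK)$. These probabilities tend to zero. A recruit who is *dismissed* stays in the market as an ordinary employer.

1. **Learning.** Every employer spends her first $\lceil M\rceil$ periods in a *welcome phase*. A recruit on route $t$ then proceeds as follows.

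   (a) She is assigned to the union of the two cells of band $b+1$ for $\lfloor\varepsilon K/4\rfloor$ periods. She is then dismissed if her score is below $\sqrt M$.

   (b) She visits the bands used by $t$ in decreasing order. On reaching band $i$, she is dismissed if her score is below $(1-\varepsilon)^2J_i(t)M$.

   (c) If admitted to a band $i\ge2$, she is assigned to cell $(i,Q)$ for $\lfloor(1-\varepsilon)t_{iQ}K\rfloor$ periods, for $Q=H,L$ in turn. If admitted to band 1, she joins the *reserve* for the rest of her life.

2. **Matching.** In each period, perform the following steps in order. Each step matches as much still-unmatched mass as possible, uniformly at random.

   (a) Match employers in the welcome phase to majority workers older than $K/2$ with $q^N>(q_H+q_L)/2$.

   (b) Match recruits to workers in their assigned cells.

   (c) Match the reserve to minority workers in protected bands.

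   (d) Match everyone else.

**Theorem 1 (Optimal discrimination gap).** *Suppose Assumption 3 holds.*

*(i) For each $c<c^*$, there are a plan and an $\varepsilon$ such that, for all large $K$, LM has a steady state and every steady state satisfies*
$$\max_Q|d(Q,K)|\le e^{-cK^{1/3}}.$$

*(ii) For each $c>c^*$ and all large $K$, every steady state of every policy satisfies $R\ge e^{-cK^{1/3}}$.*

*Consequently, if Assumption 4 also holds, then*
$$d^*(K)=\exp\big(-(c^*+o(1))K^{1/3}\big).$$

The exponent has a simple informal explanation. Protecting the first $m$ ages occupies a mass of order $m$ of trusted employers, who must be replaced at rate $m/K$. Each replacement needs a score of order $m$. Workers old enough to serve as testers supply information at a total rate of order $\sum_{j\ge m}j^{-2}\approx1/m$. Supply meets demand when $m^3$ is of order $K$.

The next result needs no smoothness. Its policy is a one-stage version of LM that tests recruits on newly arrived workers.

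**Theorem 2 (General markets).** *Under Assumptions 1 and 2 alone, the following hold.*

*(i) The one-stage policy has a steady state for all large $K$, and every steady state satisfies $\max_Q|d(Q,K)|=O(\log K/K)$.*

*(ii) Every steady state of every policy has $R>0$. If $h(\bar q)=1$ for some $\bar q<q_L$, then $R\ge K^{-C}$ for all large $K$, where $C$ does not depend on the policy.*

Under Assumption 4, it follows that no matching policy closes the gap for both skill levels at any finite $K$. It also follows that Assumption 3 cannot simply be dropped from Theorem 1. For example, the condition in (ii) holds when $X$ is uniform on $[-\frac14,\frac14]$, $Y$ is uniform on $[-2,2]$, and $q_0\le\frac14$.

**Theorem 3 (Pareto improvement).** *For all large $K$, the policies of Theorems 1(i) and 2(i) give majority workers the same welfare as UM and give both employer groups strictly more. Minority workers of skill $Q$ strictly gain whenever $\liminf_Kd_{\rm UM}(Q,K)>0$. Under Assumption 4 this holds for both skills.*

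The employers' gain comes from the welcome phase. It concerns the timing of good matches, and so relies on employers discounting as workers do.

## 5 Conclusion and Open Questions

A platform can make the discrimination gap vanish while testing only a vanishing fraction of employers, however common bias is among them. In smooth markets with beneficial hires, the best rate is set by the limited information that experienced workers provide.

Our results are asymptotic, and several questions remain. We have no closed form for $c^*$ when $I_H$ and $I_L$ are far apart. Without Assumption 4, our lower bound applies to biased rejections but not to the signed gap, in which gains and losses might cancel. Finally, as in [11], an employer's record omits the reviews she writes. We have not determined how much a platform could gain by using them.

# Appendix

Appendix A describes steady states. Appendices B and C prove the results of Sections 3 and 4. Appendix D states the standard probabilistic facts we use.

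## A Large Markets

A *profile* specifies the mass of agents with each record and hidden type. Given a profile, a policy specifies the mass matched between each employer record and each worker record. Within a record, partners are assigned independently of hidden types. A *steady state* is a profile that is unchanged by one period of matching, aging and arrivals.

In a steady state we can follow a single agent, whose next partner has a law depending only on that agent's current record. This gives two identities.

**Mass balance.** Let $\mathcal C$ be a set of workers defined by record and skill, and let $\#\mathcal C$ count an employer's lifetime meetings with $\mathcal C$. One employer cohort of each age is present, so
$$\lambda_N\mathbb E_N[\#\mathcal C]+\lambda_D\mathbb E_D[\#\mathcal C]=\operatorname{mass}(\mathcal C).\tag{4}$$
The second term is the mass of $\mathcal C$ matched to $D$ employers. We write $z_j$ for the probability that a minority worker of age $j$ meets a $D$ employer. Clearly $r_j\le z_j$.

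**Change of measure.** The probabilities of labels and partners cancel in the likelihood ratio of a record. Every decision possible for $N$ is also possible for $D$. Hence, if an event $F$ is determined by an employer's record after $k$ meetings and the record of her next partner, then
$$\mathbb P_N(F)=\mathbb E_D[e^{\ell_k}\mathbf 1_F].\tag{5}$$
In particular, $\mathbb P_D(\ell_k\ge u)\le e^{-u}$, also conditionally on the label.

By (5), the posterior probability of an employer's group does not depend on her label. Summing the matched masses over labels therefore gives a label-free policy with the same aggregate steady state. So labels do not enlarge the set of outcomes available in [11].

**Lemma A.1.** *Suppose a policy consists of finitely many steps, each matching as much remaining mass as possible, uniformly at random, between fixed sets of records. Suppose the last step matches everyone left. Then the policy has a steady state.*

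*Proof.* Profiles with the prescribed cohort masses form a compact convex subset of a finite-dimensional space. Suppose the two sides of a step have masses $u$ and $v$. Two classes on opposite sides, of masses $\mu$ and $\nu$, are then matched in the amount $\mu\nu/\max(u,v)$. This expression is continuous when given the value zero at $u=v=0$. The one-period update is therefore continuous, and Brouwer's theorem applies. ∎

## B Proofs from Section 3

***Proof of Lemma 1.*** Condition on skill $Q$. Let $(G_k,n_k)$ be the state at age $k\ge1$, and let $Z_k=G_k-q_Qn_k$. Given the past and the current employer's belief $q$, the increment of $Z$ lies in $[-q_Q,1-q_Q]$ and has mean
$$\eta h(q)(\psi_Q(q)-q_Q).$$
If $Z_k\ge N_0$, both possible beliefs are at least $q_Q$, so this mean is nonpositive. If $Z_k\le-N_0$, both are at most $q_Q$, so it is nonnegative.

Suppose $Z_j>N_0+1+u$, and let $k<j$ be the last age with $Z_k<N_0$. The martingale part of $Z$ must gain more than $u$ between ages $k+1$ and $j$. The other tail is symmetric. Azuma's inequality and a union bound over $k$ give
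$$\mathbb P(|Z_j|>N_0+1+u)\le2je^{-u^2/(2j)}.$$
Each period produces a review with conditional probability at least $\eta h(0)$. By Azuma's inequality, $n_j\ge\eta h(0)j/2$ except with exponentially small probability. Both beliefs are within $(|Z_j|+N_0)/(n_j+N_0)$ of $q_Q$. Taking $u$ to be a small multiple of $j$ proves the two conditions on beliefs, for any fixed tolerance.

Now apply this with a smaller tolerance at all ages in $[\zeta j/4,j]$. By continuity of $h$, except with exponentially small probability, all conditional review probabilities at those ages are within $\zeta/4$ of $\eta h(q_Q)$. The compensator of $n_j$ is then within $\zeta j/2+2$ of $j\eta h(q_Q)$. Azuma's inequality with deviation $\zeta j/4$ proves the third condition for large $j$. Decreasing $a$ covers the remaining ages. ∎

***Proof of Lemma 2.*** We use the performance-difference argument of [7]. Along a minority worker's states $s_j$, telescoping gives
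$$d(Q,K)=\sum_{j\le K}\delta^j\,\mathbb E\big[V_j(s_j)-m_j-\delta V_{j+1}(s_{j+1})\big].$$
Let $(\tilde m_j,\tilde s_{j+1})$ be the outcome an $N$ employer would produce from $s_j$ with the same random draws. Then $V_j(s_j)$ is the conditional mean of $\tilde m_j+\delta V_{j+1}(\tilde s_{j+1})$.

The two outcomes differ only at a biased rejection. Given such a rejection and $s_j$, the mean difference in value is
$$1+\eta\delta\,\mathbb E[V_{j+1}(s')-V_{j+1}(s_j)],$$
where $s'$ adds the review that would have been written. Since $0\le V\le1/(1-\delta)$, this has absolute value at most $1/(1-\delta)$. Under Assumption 4 it is at least $\kappa$. ∎

***Proof of Lemma 3.*** Take $G_0=1$, $N_0=2$, $\beta=0.8$, $\eta=1$, $\delta=0.9$ and $Q=L$. First consider an idealized market in which every employer is $D$. Let $X$ have a continuous density with mass $0.9$ on $[0.349,0.351]$ ("low") and mass $0.1$ on $[0.479,0.481]$ ("high"). Let $Y$ be uniform on $[0.39,0.41]$. A hire yields a good review exactly when $X$ is low.

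A majority worker is hired at age 1. With probability $0.1$ the belief about him then falls to $1/3$, and he is never hired again. Hence
$$W_L^A\le0.9\sum_{j\le K}\delta^j+0.09.$$

A minority worker starts at $q^D=0.4$, and good reviews raise $q^D$. He can receive a bad review only when $n\ge1$ and $q^D\ge0.479$. That review multiplies $q^D$ by $(n+2)/(n+3)\ge3/4$, leaving it above $0.359$. So he is hired whenever $X$ is low. He is also hired at a high $X$ at age 2 or 3 if all his earlier draws were low. Thus
$$W_L^B\ge0.9\sum_{j\le K}\delta^j+0.09(0.81+0.81^2),$$
and the gap is below $-0.04$.

Now let $\epsilon=10^{-5}$, and take a balanced market with $\lambda_N/\lambda=\epsilon$. With probability $\epsilon$, replace $X$ by a uniform draw from $[-1,2]$. Independently, with probability $\epsilon$, replace $Y$ by a uniform draw from $[-u,3]$, where $u=3+0.8(1-\epsilon)/\epsilon$. Then $\mathbb EY=0$ and Assumptions 1–3 hold.

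A worker's path departs from the idealized one by age $j$ with probability at most $3\epsilon j$. Each welfare therefore changes by at most $3\epsilon\sum_jj\delta^j=270\epsilon$, and the gap stays below $-0.03$. ∎

## C Proofs from Section 4

***Proof of Lemma 4.*** Put $v=h(q^N(s))$ and $\Delta=v-h(q^D(s))$. Both hiring probabilities lie in $[h(0),h(1)]\subset(0,1)$. Taylor expansion gives $|\xi|=O(\Delta)$ and
$$\mathbb E_N\xi=\frac{\Delta^2}{2v(1-v)}+O(\Delta^3),\qquad \log\mathbb E_Ne^{\varepsilon\xi}=\frac{\varepsilon(1+\varepsilon)\Delta^2}{2v(1-v)}+O(\Delta^3).$$
By the mean value theorem,
$$\Delta=h'(q)\,\frac{(1-\beta)G_0}{n+N_0}\quad\text{for some }q\in[q^D(s),q^N(s)].\tag{6}$$
Hence $j^2\Delta^2/(2v(1-v))\to I_Q$, uniformly over typical states, as $\zeta\to0$ and $j\to\infty$. All three claims follow. ∎

***Proof of Proposition 1.*** *Upper bounds.* Take a plan of level $c$. Put $y=2c/(3\alpha)$ and $a=\sqrt{c-\alpha y}=\sqrt{c/3}$. Consider the routes that use some band with $x_{i-1}<y$, and let $\Phi$ be their total rate. For $x$ in band $k$, define
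$$u_Q(x)=\frac{\sum_t\phi(t)t_{kQ}}{x_k-x_{k-1}},$$
summing over these routes only, and set $u_Q=0$ beyond $x_b$. By (3), $u_Q\le p_Q$, with equality on $(0,y)$. Each route has total time at most 1, so
$$\sum_Q\int_y^\infty u_Q\le\Phi-y.$$

For each of these routes, apply (2) to the largest band $i$ that it uses with $x_{i-1}<y$. This gives $J_i(t)\ge a^2$, and every band contributing to $J_i(t)$ lies above $y$. Summing with weights $\phi(t)$ gives
$$a^2\Phi\le\sum_Q\int_y^\infty u_Q(x)\frac{I_Q}{x^2}\,dx\le a^2(\Phi-y)+\sum_Qp_Q\int_y^\infty\Big(\frac{I_Q}{x^2}-a^2\Big)^+dx.$$
With $v=ay$, the last integral equals $((\sqrt{I_Q}-v)^+)^2/y$. Therefore
$$v^2\le\sum_Qp_Q\big((\sqrt{I_Q}-v)^+\big)^2\le\min\{\bar I,\ \bar I-2vS+v^2\}.$$
So $v^2\le\min\{\bar I,\bar I^2/(4S^2)\}$. Since $v^2=4c^3/(27\alpha^2)$, both upper bounds follow.

*Lower bounds.* For $w_H,w_L>0$, put
$$\Phi=\sum_Qp_Qw_Q,\qquad c(w)=2\sqrt{\alpha\bar I/\Phi}-\frac1\Phi\sum_Q\frac{p_QI_Q}{w_Q}.$$
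Suppose $0<c(w)\le\alpha\min_Qw_Q$. Take a grid of mesh at most $\omega$ that contains $w_H$ and $w_L$. Use one route of rate $\Phi$, with $t_{iQ}=p_Q(x_i-x_{i-1})/\Phi$ if $x_i\le w_Q$ and $t_{iQ}=0$ otherwise.

Comparing the sum defining $J_i$ with the integral of $(x+\omega)^{-2}$ gives
$$J_i(t)\ge\frac1\Phi\sum_Qp_QI_Q\Big(\frac1{x_i+\omega}-\frac1{w_Q}\Big).$$
We also have $x_{i-1}\ge(x_i+\omega)-2\omega$. The arithmetic–geometric mean inequality now yields $\alpha x_{i-1}+J_i(t)\ge c(w)-2\alpha\omega$. At this level, all protected bands lie below both $w_Q$, so (3) holds. Letting $\omega\to0$ gives $c^*\ge c(w)$.

First choose $w_H=w_L=\Phi=(4\bar I/\alpha)^{1/3}$. Then $c(w)=3\alpha\Phi/4$, so the choice is admissible and $c(w)^3=27\alpha^2\bar I/16$.

Next choose $w_Q=\Phi\sqrt{I_Q}/S$ with $\Phi^3=4S^4/(\alpha\bar I)$. Then $c(w)=3\alpha\bar I\Phi/(4S^2)$, whose cube is $27\alpha^2\bar I^2/(16S^2)$. This choice is admissible exactly when $4S\min_Q\sqrt{I_Q}\ge3\bar I$. The stated range of $I_H/I_L$ suffices because $\bar I\le S\max_Q\sqrt{I_Q}$. ∎

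***Proof of Theorem 1(i).*** We show that LM, built from a plan of level $c$, has
$$R=O(K^2)\,e^{-(1-\varepsilon)^2cM}.\tag{7}$$
The claim then follows from Lemma 2 by taking the level close to $c^*$ and $\varepsilon$ small.

An employer's assignment is a fixed function of her record, so Lemma A.1 gives a steady state. Fix any steady state. In Steps 1–3 we measure mass in units of $\lambda_BM$. A phase of route $t$ lasting $uK$ periods then holds mass at most $\phi'(t)u$ of $N$ recruits, with equality if none has been dismissed.

*Step 1: every assignment is met.* By Lemma 1, the workers eligible for the welcome phase have mass of order $K/M$ in these units. The demand for them is $O(1)$.

Also by Lemma 1, each cell $(i,Q)$ with $i\ge2$ has mass $p_Q(x_i-x_{i-1})+o(1)$. The demand for band $b+1$ is at most $(\varepsilon/4)(x_{b+1}-x_b)$. By (5), a $D$ recruit passes the first check with probability at most $e^{-\sqrt M}$. So for $2\le i\le b$, the demand for cell $(i,Q)$ is at most
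$$\sum_t\phi'(t)(1-\varepsilon)t_{iQ}+o(1)\le(1-\varepsilon')p_Q(x_i-x_{i-1})+o(1).$$
The cells are disjoint, so all these demands are met for large $K$.

*Step 2: almost no $N$ recruit is dismissed.* By Step 1 and Lemma 4, the conditional means of her score increments in band $b+1$ sum to at least $aM$, for a constant $a>0$. If she reaches the check for band $i$, the conditional means so far sum to at least
$$aM+(1-\varepsilon)^2J_i(t)M-o(1).$$
Stop her score at dismissal or at her last check. Its increments are $O(1/M)$, so its martingale part has variance $O(K/M^2)=O(M)$. There are boundedly many checks, at deterministic ages, and failing one requires a deviation of order $M$. By Chebyshev's inequality, she passes all of them with probability $1-o(1)$.

*Step 3: the reserve covers all remaining protected workers.* By Step 2 and the equality in (3), recruits occupy mass $(1-\varepsilon')(x_i-x_{i-1})-o(1)$ of each protected band $i\ge2$. The protected mass left for the reserve is therefore at most
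$$x_1+\varepsilon'(x_b-x_1)+o(1)=(1-\varepsilon')x_1+\varepsilon x_1/4+o(1).$$
For large $K$, a route using band 1 leaves at least $K[\varepsilon/2+(1-\varepsilon)(t_{1H}+t_{1L})]$ periods for the reserve. Band 1 is protected, so $\sum_t\phi(t)(t_{1H}+t_{1L})=x_1$. In particular, the routes using it have total rate at least $x_1$. Since $\phi'\ge\phi$, the reserve has mass at least
$$(1-\varepsilon')x_1+\varepsilon x_1/2-o(1).$$
Thus no protected worker reaches matching step (d).

*Step 4: exposure.* A worker in protected band $i$ meets only employers admitted to band $i$ or to band 1. By (2), each has passed a threshold of at least $(1-\varepsilon)^2(c-\alpha x_{i-1})M$. The total mass of $D$ employers is $\lambda_DK$. For an age $j$ in this band, (5) therefore gives
$$\delta^jz_j\le e^{-\alpha x_{i-1}M}\,\frac{\lambda_DK}{\lambda_B}\,e^{-(1-\varepsilon)^2(c-\alpha x_{i-1})M}\le\frac{\lambda_DK}{\lambda_B}\,e^{-(1-\varepsilon)^2cM}.$$
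Every other age has $\delta^j\le e^{-cM}$. Summing over $j$ and using $r_j\le z_j$ proves (7). ∎

***Proof of Theorem 1(ii).*** Fix $c>0$. Suppose that, for infinitely many $K$, some steady state has $R\le e^{-cM}$. We extract plans of levels arbitrarily close to $c$, which shows that $c\le c^*$.

Fix a small $\varepsilon>0$, and take $\zeta$ from Lemma 4. Use the grid $x_0=0$, $x_i=\varepsilon(1+\varepsilon)^{i-1}$, ending at some $x_b\ge\max\{1/\varepsilon,c/\alpha\}$. Let $I_{\max}=\max_QI_Q$, and put
$$c_\varepsilon=\frac{c-(2+\alpha+4I_{\max})\varepsilon}{(1+\varepsilon)^4}>0.$$
Let $KT_{iQ}$ count an employer's meetings with minority workers in band $i$ whose true skill is $Q$. Then $T=(T_{iQ})$ is a random route.

*Step 1: $D$ employers rarely meet young workers.* By (6), $\Delta\ge a/K$ at every reachable state, for a constant $a>0$. Hence $z_j\le Kr_j/a$, and
$$\sum_{j\le x_iM}z_j=O(K)\,e^{-(c-\alpha x_i)M}.\tag{8}$$
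Let $\tau_i$ be the first period in which the employer meets a minority worker of age at most $x_iM$. By (4), the right side of (8) also bounds $\mathbb P_D(\tau_i\le K)$. Apply (5) for each value of $\tau_i$ and sum. This gives
$$\mathbb P_N\big(\tau_i\le K,\ \ell_{\tau_i-1}\le(c-\alpha x_i-\varepsilon)M\big)=O(K)\,e^{-\varepsilon M}.\tag{9}$$

*Step 2: $N$ employers follow safe routes.* Let $\Lambda_k$ be $\log\mathbb E_Ne^{\varepsilon\xi}$ evaluated at the employer's $k$th partner. The process $\exp(\varepsilon\ell_k-\sum_{l\le k}\Lambda_l)$ is a nonnegative $\mathbb P_N$-martingale starting at 1. By Ville's inequality, except with probability $e^{-\varepsilon^2M}$,
$$\ell_k\le\varepsilon M+\varepsilon^{-1}\sum_{l\le k}\Lambda_l\quad\text{for all }k.\tag{10}$$

Let $E$ be the event that three things hold: none of the events in (9) occurs, (10) holds, and every minority partner older than $x_1M$ is $\zeta$-typical for his true skill. By (4) and Lemma 1, the last condition fails with probability exponentially small in $M$. Hence $K\,\mathbb P_N(E^c)\to0$.

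Suppose $E$ holds and $T$ uses band $i$. Then $\tau_i\le K$, and all earlier minority partners are older than $x_iM$. A partner in band $k>i$ is older than $x_kM/(1+\varepsilon)$. A partner beyond the grid is older than $M/\varepsilon$. By Lemma 4, (10) and $K/M^2=M$,
$$c-\alpha x_i-\varepsilon\le\frac{\ell_{\tau_i-1}}M\le\varepsilon+(1+\varepsilon)^4J_i(T)+(1+\varepsilon)^2\varepsilon^2I_{\max}.$$
Since $x_i\le(1+\varepsilon)x_{i-1}+\varepsilon$, this implies $\alpha x_{i-1}+J_i(T)\ge c_\varepsilon$. Thus $T$ is $c_\varepsilon$-safe on $E$.

*Step 3: passing to a plan.* The $c_\varepsilon$-safe routes form a finite union of polytopes. Indeed, for each set of bands, take the routes that vanish outside that set and satisfy the inequality in (2) on all of it. The convex cone generated by the safe routes is therefore finitely generated, and hence closed. It contains
$$v^K=\frac{\lambda_NK}{\lambda_BM}\,\mathbb E_N[T\mathbf 1_E].$$
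By (4) and $K\,\mathbb P_N(E^c)\to0$,
$$v^K_{iQ}+\frac{\lambda_DK}{\lambda_BM}\,\mathbb E_DT_{iQ}=p_Q(x_i-x_{i-1})+o(1).$$
If $\alpha x_{i-1}<c_\varepsilon$, then $\alpha x_i<c$, and the $D$ term tends to zero by (8).

The vectors $v^K$ are bounded. Any limit point is a finite nonnegative combination of $c_\varepsilon$-safe routes that satisfies (3), so it defines a plan of level $c_\varepsilon$. Letting $\varepsilon\to0$ gives $c\le c^*$.

For the final assertion of the theorem, Lemma 2 gives $\max_Qd(Q,K)\ge\kappa R$ under Assumption 4. Combine this with (i) and (ii). ∎

***Proof of Theorem 2.*** (i) Let $\gamma=\mathbb E_N\xi$ for a minority worker of age 1. It is finite, and it is positive because $\Delta_0>0$. Put $\bar\jmath=\lceil\log K/\alpha\rceil$.

The one-stage policy recruits each employer with probability $\rho=C_1\log K/K$, for a large constant $C_1$. After the welcome phase, a recruit is assigned to minority workers of age 1 for $\lceil2\log K/\gamma\rceil$ periods. She is dismissed as soon as her score is negative, or at the end if it is below $\log K$. Otherwise she joins the reserve. Matching proceeds as in LM, with ages $j\le\bar\jmath$ protected. Lemma A.1 gives a steady state.

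The welcome phase is fully served, by Lemma 1. Recruits under test have mass $O(\log^2K/K)$, so they are fully served too. Their scores therefore follow random walks with i.i.d. increments.

Under $N$, the walk stays nonnegative forever with some probability $\pi>0$. By the law of large numbers, an $N$ recruit reaches the reserve with probability at least $\pi/2$ for large $K$. The reserve then has mass at least $\lambda_N\rho\pi K/4$. For large $C_1$ this exceeds $\lambda_B\bar\jmath$, so no protected worker reaches step (d).

Under $D$ we have $\mathbb E_De^{\xi/2}<1$, by the Cauchy–Schwarz inequality. A $D$ recruit takes more than $k$ tests with probability at most $(\mathbb E_De^{\xi/2})^k$, so her expected number of tests is $O(1)$. By (5), she reaches the reserve with probability at most $1/K$. Now (4) gives $\sum_{j\le\bar\jmath}z_j=O(\rho)$. Hence
$$R\le O(\rho)+\frac{\delta^{\bar\jmath}}{1-\delta}=O\Big(\frac{\log K}K\Big),$$
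and Lemma 2 completes the proof.

(ii) Let $F$ be the event that an employer ever meets a minority worker of age 1. By (4),
$$\lambda_B\le K\big(\lambda_N\mathbb P_N(F)+\lambda_D\mathbb P_D(F)\big),\qquad \mathbb P_D(F)\le\frac{\lambda_Bz_1}{\lambda_D}=\frac{\lambda_Br_1}{\lambda_D\Delta_0}.$$
Couple an $N$ employer and a $D$ employer using the same label, partners and shocks for as long as their records agree. The records can first differ only at a biased rejection. The $D$ employer's expected number of biased rejections is $(\lambda_B/\lambda_D)\sum_jr_j$. Thus
$$\mathbb P_N(F)\le\mathbb P_D(F)+\frac{\lambda_B}{\lambda_D}\sum_jr_j.$$
These inequalities give $\sum_jr_j\ge a'/K$ for a constant $a'>0$. In particular, $R>0$.

If $h(\bar q)=1$, a biased rejection has positive probability only when $q^D<\bar q$. If also $\bar q<q_L$, Lemma 1 gives $r_j\le a^{-1}e^{-aj}$. For a large constant $C_2$, the ages above $C_2\log K$ contribute at most $a'/(2K)$ to $\sum_jr_j$. Hence $R\ge\delta^{C_2\log K}a'/(2K)$. ∎

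***Proof of Theorem 3.*** Both employer groups treat majority workers alike, so $W_Q^A$ does not depend on the policy. Both policies make the gap tend to zero. Together with (1), this proves the claims about workers.

An employer with belief $q$ who meets a worker of skill $Q$ has expected utility
$$u_Q(q)=\mathbb E\big[(\mathbf 1_{\{Q=H\}}-X)\mathbf 1_{\{X\le q\}}\big].$$
This function is bounded and continuous. Since $q_L<q_H<1$,
$$u_H(q_H)\ge u_H(q_L)=u_L(q_L)+h(q_L).$$

Under UM, her partner's age is uniform on $\{1,\dots,K\}$. By Lemma 1, her welfare tends to $\frac\delta{1-\delta}\sum_Qp_Qu_Q(q_Q)$, whichever group she belongs to.

Under either of our policies, Lemma 1 shows that a partner in the welcome phase is high-skilled with probability $1-o(1)$, and that the belief about him converges to $q_H$ in probability. Later periods contribute $O(\delta^M)$. Her welfare therefore tends to $\frac\delta{1-\delta}u_H(q_H)$. This exceeds the limit under UM by at least $\frac\delta{1-\delta}p_Lh(q_L)>0$. ∎

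## D Auxiliary Lemmas

**Lemma D.1 (Azuma).** *If a martingale $(L_k)$ starts at 0 and has increments bounded by 1 in absolute value, then $\mathbb P(L_j\ge u)\le e^{-u^2/(2j)}$ for all $u>0$.*

**Lemma D.2 (Ville).** *If a nonnegative martingale $(L_k)$ starts at 1, then $\mathbb P(\sup_kL_k\ge u)\le1/u$ for all $u>0$.*

**Lemma D.3.** *A random walk that starts at 0 and has integrable i.i.d. increments of positive mean stays nonnegative forever with positive probability.*

*Proof.* By the strong law of large numbers, the walk almost surely attains its minimum. So for some $k$, with positive probability, it never falls below its time-$k$ value after time $k$. This probability does not depend on $k$, and $k=0$ gives the claim. ∎
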